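# Beyond Pairs in Energy-Aware, D2D-Assisted Federated Learning: A 0.52-Approximation for Relay Groups of Any Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—In device-to-device (D2D) assisted federated learning, a device saves energy for training by handing its local model to a nearby relay, and at most $K$ relays upload to the edge server per round. Li et al. bounded the training loss in terms of the number of sampled data points, and maximized that number when each relay serves at most one other device. They left larger groups open. In this article, each relay may serve any prescribed number of devices directly. We first round a linear program with ratio 0.521 when the limit $K$ has to hold only in expectation. This also improves on the ratio 1/2 for weighted Maximum Carpool Matching with arbitrary capacities. We then enforce $K$ exactly, and obtain with high probability at least 0.52 times the optimal number of sampled points, and never fewer than the best pairing. The running time is polynomial, of very large degree. For smooth, strongly convex losses with i.i.d. data and one local epoch, the resulting bound on the excess loss is within a factor 1.93 of the bound for the best groups.**

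***Index Terms*—Edge computing, energy-aware federated learning, D2D relaying, star packing, randomized rounding, approximation algorithms.**

## I. Introduction

A battery-powered device in federated learning (FL) pays for computation and transmission from the same budget. Energy spent on reaching a distant edge server is not available for processing data. The server, in turn, accepts only $K$ uploads per round. D2D relaying eases both restrictions, because short links are cheap and a relay can merge several models into one upload.

Li et al. [1] formalized this trade-off. For i.i.d. data and one local epoch, their Theorem 1 gives a loss bound that decreases with the number of points sampled in each round. Their Theorem 2 minimizes this bound by weighted matching. The reduction to matching needs every group to have at most two devices, so at most $2K$ devices can train in a round, however large the network is. They name larger groups as future work. Such groups raise three challenges.

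First, the relay and member roles exclude each other. Making a device a relay forfeits the samples it would have gained as a member, so the objective is not monotone in the set of relays. Even without the limit $K$, the best published ratio we know of for arbitrary group sizes is 1/2 [7].

Second, devices compete for the places at a relay. This creates negative correlations that invalidate the usual product estimates in randomized rounding.

Finally, a large group can absorb many potential relays at once. The number of uploads produced by a rounding may therefore be far from its mean.

The novelty of this paper is a rounding in which every link has its own time scale. The scales are chosen so that a product estimate holds under arbitrary competition for places. Our contributions are as follows.

- We give a randomized 0.521-approximation that solves one linear program and uses at most $K$ uploads in expectation (Theorem 1).
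- For every fixed $\varepsilon>0$, we give a randomized polynomial-time $(0.521-\varepsilon)$-approximation that never exceeds $K$ uploads (Theorem 2). The exponent of its running time is $O(\varepsilon^{-3})$.
- For i.i.d. data, one local epoch and a smooth, strongly convex loss, we extend the guarantee of [1] to groups of any size (Theorem 3). Our bound is never larger than the bound for pairs. If a relay may serve $g$ devices, its noise term is smaller by a factor $\Omega(g)$ on some networks.

Section II reviews related work, and Section III defines the problem. Section IV treats an average bandwidth limit. Section V treats the exact limit and proves the loss bound. Section VI concludes.

## II. Related Work

Several studies organize FL devices into D2D clusters. For example, Hosseinalipour et al. [2] studied multi-stage aggregation in fog networks. Wu et al. [3] optimized topology and learning jointly, and Wang et al. [4] considered serverless cluster formation. We work in the energy-budgeted model of Li et al. [1], for which we know of no approximation guarantee beyond pairs.

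Without the limit $K$ and the relays' own samples, our grouping problem is Maximum Carpool Matching [5], which is NP-hard. Kutiel [6] obtained ratio 1/3 for it. Kutiel and Rawitz [7] showed that the objective is submodular in the set of relays, and obtained ratio 1/2. With the limit $K$, submodularity gives ratio 0.401 by the algorithm of Buchbinder and Feldman [8]. For general submodular functions given by a value oracle, no efficient algorithm beats 1/2 without constraints [9], or 0.478 under a cardinality constraint [10]. Better ratios are known in special cases without the limit $K$. Thiery and Ward [11] obtained $1/1.786$ for sets of size three. Chen et al. [12] obtained 0.71 for undirected, unweighted and uncapacitated stars, using a relaxation similar to ours.

We borrow several ideas. Random arrival times with edge-dependent attenuation come from contention resolution, as in Lee and Singla [13] and Fu et al. [14]. We also use dependent rounding [15], partial enumeration [16] and the Efron–Stein inequality [17]. The reduction from loss minimization to sample maximization is due to [1]. To our knowledge, no ratio above 1/2 was known for directed, weighted and arbitrarily capacitated groups, with or without the limit $K$.

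## III. Preliminaries

### A. System Model

Let $V$ be a set of $n$ devices and $s$ the edge server. In round $t\in\{1,\dots,T\}$, device $i$ has energy budget $\mathcal E_i(t)$. It spends $\psi_i$ per sampled data point, and $tran(i,j)$ to send a model to a node $j$ within its range. As in [1], reception and aggregation are not charged.

Fix a round. Let $R$ be the set of devices that can reach $s$ within their range and budget. There is an arc $(i,j)$ if $j\in R$, $i\ne j$, and $i$ can reach $j$ within its range and budget. The numbers of points that can be processed are then

$$
b_j=\Big\lfloor\frac{\mathcal E_j(t)-tran(j,s)}{\psi_j}\Big\rfloor,\qquad
a_{ij}=\Big\lfloor\frac{\mathcal E_i(t)-tran(i,j)}{\psi_i}\Big\rfloor .
$$

We use only that these are nonnegative integers, so the channel gains may be arbitrary. Each $j\in R$ has a capacity $g_j\in\{0,\dots,n-1\}$.

A *grouping* consists of a set $H\subseteq R$ of relays and a set $M$ of arcs from $V\setminus H$ to $H$. At most one arc of $M$ leaves each device, and at most $g_j$ enter relay $j$. A relay and its members form a *group*. The weight of the grouping is

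$$
N=\sum_{j\in H}b_j+\sum_{(i,j)\in M}a_{ij}.
$$

The grouping is *feasible* if $|H|\le K$. It is a *pairing* if, in addition, every group has at most two devices.

### B. Federated Learning with Relay Groups

Each participant takes one gradient step from the global model $w(t-1)$ with learning rate $\eta$. The relays and the server average the results, weighted by sample counts. If the grouping of round $t$ has weight $N_t$, then

$$
w(t)=w(t-1)-\frac{\eta}{N_t}\sum_{k=1}^{N_t}\nabla l\big(w(t-1),\xi_{t,k}\big),\tag{1}
$$

where $l$ is the loss on one point and $\xi_{t,k}$ are the sampled points. Let $L$ be the global loss and $w^*$ its minimizer.

### C. Problem Definition

The *energy-aware grouping problem* is to find a feasible grouping of maximum weight. We denote that weight by $N^*$, or by $N_t^*$ in round $t$. The best pairing has weight $N_t^{\rm pair}$ and is computable by matching [1].

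For arbitrary link patterns, the problem contains maximum $K$-coverage: take the sets as uncapacitated relays with $b_j=0$, and the elements as devices with arcs of weight one. Any constant ratio above $1-1/e$ is therefore NP-hard to achieve [18].

## IV. Algorithm for Grouping under an Average Bandwidth Limit

In this section we require only $\mathbb E|H|\le K$.

### A. Overview of the Algorithm

We use the following relaxation, with $y\ge0$ and $y_i=0$ for $i\notin R$:

$$
\text{maximize}\quad \sum_j b_jy_j+\sum_{(i,j)}a_{ij}x_{ij}
$$

subject to

$$
y_i+\sum_jx_{ij}\le1,\qquad 0\le x_{ij}\le y_j,\qquad \sum_ix_{ij}\le g_jy_j,\tag{2}
$$

$$
\sum_jy_j\le K.\tag{3}
$$

Each potential relay draws a clock value and a set of prospective members. It *claims* each of them at a time that depends on the clock and on the arc. A device becomes a relay if its clock value is small and it is not claimed too early. Otherwise it tries to join the device that claimed it first.

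### B. Algorithm

Let $(x,y)$ satisfy (2), and discard the arcs with $x_{ij}=0$. Put $m_i=1-y_i$, $r_{ij}=x_{ij}/y_j$ and $\kappa=0.94$.

*Members and clocks.* For $y_j>0$, dependent rounding [15] gives in polynomial time a random set $S_j$ such that

$$
|S_j|\le g_j,\qquad \Pr[i\in S_j]=r_{ij},\qquad \Pr[i,i'\in S_j]\le r_{ij}r_{i'j}\quad(i\neq i').
$$

The clock $u_j$ is uniform on $[0,1/y_j)$.

*Waiting times.* For $0\le u<1/y_j$, define

$$
f_j(u)=\frac1{y_j}\max\Big\{0,\ln\frac{\kappa}{1-y_ju}\Big\},\qquad
h_j(u)=e^{-m_jf_j(u)}=\min\Big\{1,\Big(\frac{1-y_ju}{\kappa}\Big)^{m_j/y_j}\Big\}.
$$

The integral of $h_j$ over $[0,1/y_j)$ is $\kappa+(1-\kappa)/y_j\ge1$. Let $\bar u_j$ be the smaller of $5/4$ and the point $u$ with $\int_0^uh_j=0.9$. Then $0.9\le\bar u_j<1/y_j$.

*Claims.* Call $(i,j)$ *saturated* if $r_{ij}\ge 2/(2+y_j)$, and *ordinary* otherwise. With $x=x_{ij}$, define a time scale $\varphi_{ij}$, a claim time $Z_{ij}$ and a function $q_{ij}$ as follows.

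| | Ordinary arc | Saturated arc |
|---|---|---|
| $\varphi_{ij}(u)$ | $-\ln(1-2xu)/(2x)$, or $\infty$ if $2xu\ge1$ | $-\ln(1-y_ju)/x$ |
| $Z_{ij}$ | $\varphi_{ij}(u_j)$ if $i\in S_j$, else $\infty$ | $\varphi_{ij}(u_j)$ always |
| $q_{ij}(\theta)$ | $\sqrt{\max\{e^{-2x\theta},\,1-2r_{ij}\}}$ | $e^{-x\theta}$ |

For absent arcs, set $Z_{ij}=\infty$ and $q_{ij}=1$. Each device also receives a dummy claim at a time $D_i\in(0,\infty]$ with

$$
\Pr[D_i>\theta]=e^{-m_i\theta}\Big/\prod_jq_{ij}(\theta).\tag{4}
$$

This is a valid distribution, because each $e^{-x_{ij}\theta}/q_{ij}(\theta)$ is nonincreasing and $\sum_jx_{ij}\le m_i$.

**Algorithm 1: Rounding a solution of (2).**

1. Draw all $S_j$, $u_j$ and $D_i$ independently.
2. Set $Z_i=\min\{D_i,\min_jZ_{ij}\}$ for every $i$.
3. Let $H$ consist of the devices $j$ with $y_j>0$, $u_j\le\bar u_j$ and $Z_j>f_j(u_j)$.
4. Let $M$ consist of the arcs $(i,j)$ with $j\in H$, $i\in S_j\setminus H$, and $Z_{ij}<Z_{ik}$ for all $k\ne j$.

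The output is always a grouping. We analyze the algorithm in exact real arithmetic. Using polynomially many bits of precision changes its outcome with exponentially small probability.

### C. Algorithm Analysis

Lemmas 1 and 2 are inequalities about a single device and a single arc, so we omit subscripts in them. Lemmas 3 and 4 contain the probabilistic argument.

**Lemma 1:** For every $y\in(0,1]$,

$$
\text{(a) } f(\bar u)\le5,\qquad
\text{(b) }\int_0^{\bar u}\frac{1+h^2}{2}\,du\le1,\qquad
\text{(c) }\kappa\int_0^{\bar u}h(u)e^{-u}du\ge0.521 .
$$

*Proof:* Since $(1+h^2)/2=h+(1-h)^2/2$, part (b) follows once $\int_0^{\bar u}(1-h)^2\le0.2$.

For (c), let $\tilde h$ equal $h$ on $[0,\bar u]$ and zero afterwards. We compare $\tilde h$ with a function $p\ge0$ on $[0,5/4]$ that satisfies $\int p\le0.9$. If $\bar u<5/4$, then $\int\tilde h=0.9$. If moreover $\tilde h-p$ is nonnegative before some point $u_0$ and nonpositive after it, then

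$$
\int_0^{5/4}(\tilde h-p)e^{-u}du\ \ge\ e^{-u_0}\int_0^{5/4}(\tilde h-p)\,du\ \ge\ 0.\tag{5}
$$

Put $\nu=m/y$ and $z=1-u$.

*Case 1: $y\le1/2$.* Here $\nu\ge1$ and

$$
h=\min\{1,\alpha(1+z/\nu)^\nu\},\qquad \alpha=(m/\kappa)^\nu .
$$

For $a=0.689$, the function $\ln m+a(1-m)/m$ has its minimum at $m=a$. The minimum is $\ln a+1-a>-0.0616>\ln\kappa$. Hence $\alpha\ge e^{-a}>0.502$.

Bernoulli's inequality now gives $h\ge1-u/2$ on $[0,5/4]$. Thus $f(\bar u)\le2\ln(8/3)<5$ and $\int_0^{\bar u}(1-h)^2\le(5/4)^3/12<0.2$. This proves (a) and (b).

For (c) we use three facts.

- $(1+z/\nu)^\nu$ is nondecreasing in $\nu$.
- For $\nu\in[1,2]$ and $z\in[-1/4,1]$, we have $(1+z/\nu)^\nu\ge1+z+\gamma z^2$, where $\gamma=(1+1/\nu)^\nu-2$. Indeed, the second derivative in $z$ is nonincreasing, and hence so is $((1+z/\nu)^\nu-1-z)/z^2$.
- $\alpha$ decreases on $\nu\in[1,2]$, since $d\ln\alpha/d\nu=\ln(m/\kappa)+y<0$ for $y\ge1/3$.

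At $\nu=1.2,\,1.4,\,1.6$, the values of $\alpha$ exceed $0.520,\,0.512,\,0.507$, and those of $\gamma$ exceed $0.069,\,0.126,\,0.174$. Therefore $h\ge p:=\min\{1,P\}$ on $[0,5/4]$, where $P=A(1+z+Bz^2)$ and $A,B$ are given below.

| Range of $\nu$ | $A$ | $B$ | Right side of (6) exceeds |
|---|---|---|---|
| $[1,1.2]$ | 0.520 | 0 | 0.5556 |
| $[1.2,1.4]$ | 0.512 | 0.069 | 0.5549 |
| $[1.4,1.6]$ | 0.507 | 0.126 | 0.5552 |
| $[1.6,\infty)$ | 0.502 | 0.174 | 0.5546 |

In each row, $\int_0^{5/4}P\,du=A(55/32+65B/192)<0.9$. Also, $P$ equals $A(2+B)$ at $u=0$, decreases at rate at least $A(1+1.6B)$ on $[0,0.2]$, and is below one for $u\ge0.2$. Finally,

$$
\int_0^{5/4}(1+z)e^{-u}du=1+\tfrac14e^{-5/4}>1.0716,\qquad
\int_0^{5/4}z^2e^{-u}du=1-\tfrac{41}{16}e^{-5/4}>0.2658 .
$$

Subtracting the area of $P$ above one gives

$$
\int_0^{5/4}p\,e^{-u}du\ \ge\ A(1.0716+0.2658B)-\frac{(A(2+B)-1)^2}{2A(1+1.6B)}.\tag{6}
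$$

If $\bar u=5/4$, then $\tilde h\ge p$ throughout. Otherwise (5) applies with $u_0=\bar u$. Since $0.5546\,\kappa>0.521$, part (c) follows.

*Case 2: $y>1/2$.* Here $\nu<1$, so $h$ is concave. Direct integration gives $\int_{\bar u}^{1/y}h=(1-y\bar u)h(\bar u)$. As $\int_0^{\bar u}h\le0.9$,

$$
(1-y\bar u)h(\bar u)\ge0.04+0.06/y\ge\max\{0.1,\ 0.08/y\}.
$$

The first bound gives $f(\bar u)\le2\ln9.4<5$, which is (a). The second, together with $y(1-y\bar u)\le1/(4\bar u)$, gives $h(\bar u)\ge0.32\bar u$. By concavity,

$$
\int_0^{\bar u}(1-h)^2\le\frac{\bar u(1-0.32\bar u)^2}{3}\le\frac{4}{81\cdot0.32}<0.2,
$$

which proves (b).

For (c), take $p=0.988\min\{1,(1-u/2)/\kappa\}$. The area of $1-u/2$ above $\kappa$ is $0.0036$. Hence

$$
\int_0^{5/4}p=\frac{0.988}{\kappa}\Big(\frac{55}{64}-0.0036\Big)<0.9,\qquad
\kappa\int_0^{5/4}pe^{-u}\ge0.988(0.5358-0.0036)>0.525 .
$$

Moreover,

$$
-\ln h(0.12)\le\nu\,\frac{0.12y-0.06}{0.88}=\frac{0.06}{0.88}\Big(3-2y-\frac1y\Big)\le\frac{0.06}{0.88}(3-2\sqrt2)<0.012 .
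$$

So $h\ge p$ on $[0,0.12]$, and $h-p$ is concave on $[0.12,\bar u]$. If $\bar u<5/4$, this gives the sign pattern needed for (5). If $\bar u=5/4$, then $h(5/4)\ge0.4>p(5/4)$, and concavity gives $h\ge p$ throughout. ∎

**Lemma 2:** For an arc of value $x\in(0,y]$, let $\ell(u)=e^{-(1-x)\varphi(u)}$, with $\ell(u)=0$ if $\varphi(u)=\infty$. Then $\kappa\int_0^{\bar u}h\ell\,du\ge0.521$.

*Proof:* *Case 1: the arc is saturated, or $2x\bar u\le1$.* Since $h$ is nonnegative and nonincreasing, by Lemma 1(c) it suffices to show that

$$
\int_0^u\ell\ \ge\ 1-e^{-u}\qquad\text{for all }u<\bar u .
$$

The function $v+\ln\ell(v)$ is concave and vanishes at zero. So if $\ell(u)\ge e^{-u}$, then $\ell(v)\ge e^{-v}$ on $[0,u]$, and we are done.

Suppose that $\ell(u)<e^{-u}$. We have $2u\ge e^u-1$ on $[0,5/4]$, because $e^{5/4}<3.5$. For an ordinary arc,

$$
\int_0^u\ell=\frac{1-(1-2xu)\ell(u)}{1+x}\ge\frac{1-e^{-u}+2xue^{-u}}{1+x}\ge1-e^{-u}.
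$$

For a saturated arc,

$$
\int_0^u\ell=r\big(1-(1-yu)\ell(u)\big)\ge r\Big(1+\frac y2\Big)(1-e^{-u})\ge1-e^{-u}.
$$

*Case 2: the arc is ordinary and $2x\bar u>1$.* Then $2/5<x<2y/(2+y)$, so $y>1/2$ and $\nu=m/y<1$. Also $y<1/\bar u<2x$, so Bernoulli's inequality gives $1-yu\ge(1-2xu)^{y/(2x)}$ on $[0,1/(2x)]$.

Wherever $((1-yu)/\kappa)^\nu$ exceeds one, it is at most $(1-u/2)/\kappa$. Its area above one is thus at most $0.0036/\kappa$. Since $\ell\le1$,

$$
\kappa\int_0^{\bar u}h\ell\ \ge\ \kappa^{1-\nu}\int_0^{1/(2x)}(1-2xu)^{\frac{1-x+m}{2x}}du-0.0036=\frac{\kappa^{1-\nu}}{1+x+m}-0.0036 .
$$

Write $y=1/2+v$. By convexity of $y^2/(2+y)$, and because $\ln(1/\kappa)<1/16$,

$$
1+x+m<2-\frac{y^2}{2+y}\le1.9-0.36v,\qquad \kappa^{1-\nu}\ge1-\frac{v}{4+8v}.
$$

The inequality $1-v/(4+8v)\ge0.525(1.9-0.36v)$ is equivalent to $1.512v^2-0.224v+0.01\ge0$. This holds because the discriminant is negative. Hence $\kappa\int_0^{\bar u}h\ell\ge0.525-0.0036>0.521$. ∎

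**Lemma 3:** Every device satisfies $0.521\,y_j\le\Pr[j\in H]\le y_j$.

*Proof:* For an ordinary arc $(j,k)$, we have $\Pr[Z_{jk}\le\theta]=\min\{r_{jk},(1-e^{-2x_{jk}\theta})/2\}$. For a saturated arc, this probability is $1-e^{-x_{jk}\theta}$. Thus

$$
\Pr[Z_{jk}>\theta]=\begin{cases}(1+q_{jk}(\theta)^2)/2&\text{for an ordinary arc},\\ q_{jk}(\theta)&\text{for a saturated arc}.\end{cases}\tag{7}
$$

Both expressions are at least $q_{jk}(\theta)$. By (4),

$$
\Pr[Z_j>\theta]=e^{-m_j\theta}\prod_{(j,k)\text{ ordinary}}\cosh\big(\ln q_{jk}(\theta)\big).
$$

We have $\sum_k|\ln q_{jk}(\theta)|\le m_j\theta$, and $\cosh a\cosh b\le\cosh(a+b)$ for $a,b\ge0$. So this probability lies between $e^{-m_j\theta}$ and $(1+e^{-2m_j\theta})/2$.

The lemma is trivial if $y_j=0$. Otherwise $u_j$ has density $y_j$ and is independent of $Z_j$, so

$$
y_j\int_0^{\bar u_j}h_j\ \le\ \Pr[j\in H]\ \le\ y_j\int_0^{\bar u_j}\frac{1+h_j^2}{2}.
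$$

Parts (b) and (c) of Lemma 1 finish the proof. ∎

**Lemma 4:** Every arc satisfies $\Pr[(i,j)\in M]\ge0.521\,x_{ij}$.

*Proof:* We first show that, for $k\notin\{i,j\}$ and $\theta,\theta'\ge0$,

$$
\Pr[Z_{ik}>\theta,\ Z_{jk}>\theta']\ge q_{ik}(\theta)\,q_{jk}(\theta').\tag{8}
$$

If one of the arcs is absent, this follows from (7). If both are ordinary, the union bound and (7) give the lower bound $(q_{ik}(\theta)^2+q_{jk}(\theta')^2)/2$, which is at least the product.

Now suppose that one arc is saturated, and condition on $S_k$. Both events become upper intervals for $u_k$, so the probability of their intersection is at least the product of their probabilities. The probability for the saturated arc does not depend on $S_k$. Averaging over $S_k$ and applying (7) proves (8).

Next, condition on $i\in S_j$ and on $u_j=u\in(0,\bar u_j]$, where $\theta=\varphi_{ij}(u)$ is finite. Let $\theta'=f_j(u)$, and consider these events:

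- for each $k\notin\{i,j\}$, the event in (8);
- $D_i>\theta$ and $D_j>\theta'$;
- $Z_{ji}>\theta'$ and $f_i(u_i)\ge\theta$, taken to be certain if $y_i=0$.

They depend on disjoint sets of random variables, none of which is $u_j$ or $S_j$, so they are independent. If all occur, then $Z_j>f_j(u)$, so $j\in H$. The claim of $j$ is strictly the first on $i$, and $Z_i=\theta$ rules out $i\in H$. Hence $(i,j)\in M$.

For $y_i>0$, the event $f_i(u_i)\ge\theta$ is an upper interval for $u_i$ and has probability $\kappa e^{-y_i\theta}$. By the argument used for saturated arcs, the last event in the list has probability at least $\kappa e^{-y_i\theta}q_{ji}(\theta')$. This bound also holds for $y_i=0$. Multiplying and using (4), the conditional probability that $(i,j)\in M$ is at least

$$
\kappa e^{-y_i\theta}\cdot\frac{e^{-m_i\theta}}{q_{ij}(\theta)}\cdot e^{-m_j\theta'} .
$$

Here $q_{ij}(\theta)=e^{-x_{ij}\theta}$. For an ordinary arc, this is because $e^{-2x_{ij}\theta}=1-2x_{ij}u\ge1-2r_{ij}$. The product therefore equals $\kappa\,\ell(u)h_j(u)$, and

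$$
\Pr[(i,j)\in M]\ge r_{ij}\,y_j\,\kappa\int_0^{\bar u_j}h_j\ell\,du\ge0.521\,x_{ij}
$$

by Lemma 2. ∎

**Theorem 1:** For any solution of (2), Algorithm 1 returns in polynomial time a grouping whose expected weight is at least 0.521 times the objective value. For an optimal solution of (2)–(3), it gives $\mathbb E N\ge0.521N^*$ and $\mathbb E|H|\le K$. In particular, weighted Maximum Carpool Matching with arbitrary capacities has a randomized 0.521-approximation.

*Proof:* Apply Lemmas 3 and 4 and linearity of expectation. For the last statement, take $R=V$, $b=0$ and $K=n$. ∎

## V. Algorithm for the Energy-Aware Grouping Problem

We now require $|H|\le K$ in every outcome.

### A. Algorithm Overview

For $y_k>0$, define the *influence* of $k$ as $I_k=\sum_ir_{ik}y_i$. It is the expected relay mass of $S_k$. We will show that the number of relays is concentrated when all influences are small compared with $K$.

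Devices of large influence have small total $y$-value, so they can be removed cheaply unless their groups are very heavy. We therefore guess the relays of the heaviest groups, and split each guessed relay into copies of capacity one. A copy has influence at most one.

### B. Algorithm

Fix $\varepsilon\in(0,1/2)$. Put $\delta=(\varepsilon/10)^2$, $J=\lceil400/\varepsilon^3\rceil$ and $K'=K-J$. Let $a_{\max}\ge1$ bound all $a_{ij}$ and $b_j$.

**Algorithm 2: Grouping with at most $K$ uploads.**

1. Record the best pairing. For each $H\subseteq R$ with $|H|\le\min\{K,2J\}$, record the best grouping with relay set $H$, found by capacitated bipartite matching.
2. If $K>2J$, do the following for each $G\subseteq R$ with $|G|=J$ and each $\Lambda=2^d/J$, where $d=0,\dots,\lceil\log_2(na_{\max})\rceil$.
   - (a) Let $W=V\setminus G$. Replace each $j\in G$ by $g_j$ copies. A copy has capacity one, relay weight zero, no outgoing arcs, and the same incoming arcs from $W$ as $j$.
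   - (b) Maximize the linear objective subject to (2), $\sum_{k\in W}y_k\le K'$, and $b_ky_k+\sum_ia_{ik}x_{ik}\le\Lambda y_k$ for all $k\in W\cap R$.
   - (c) For all $k\in W$ with $I_k>\delta K'$ simultaneously, set $y_k$ and all $x_{ik}$ to zero.
   - (d) Run Algorithm 1. Make every $j\in G$ a relay that serves the members of its copies.
   - (e) Among the groups with a relay in $W$, keep only the $K'$ heaviest, and record the result.
3. Return the heaviest recorded grouping.

### C. Algorithm Analysis

**Lemma 5:** Suppose that $(x,y)$ satisfies (2), all arcs start in a set $W$ with $\sum_{i\in W}y_i\le K'$, and all influences are at most $I$. Then $X=|H\cap W|$ in Algorithm 1 satisfies $\operatorname{Var}X\le(30+40I)K'$.

*Proof:* The triples $(u_k,S_k,D_k)$ are independent. The Efron–Stein inequality [17, Section 3.1] states that $\operatorname{Var}X\le\sum_k\mathbb E(X-X_k)^2$ whenever each $X_k$ is a function of the triples other than the $k$th. Let $X_k$ be the number of relays in $W\setminus\{k\}$ after all claims $Z_{ik}$ are replaced by $\infty$.

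If $y_k=0$, then $X=X_k$. The same holds if $u_k>5$. In that case $k\notin H$, and $Z_{ik}\ge u_k>5\ge f_i(\bar u_i)$ by Lemma 1(a), so no decision about a relay changes.

The remaining event $u_k\le5$ has probability at most $5y_k$. On it,

$$
|X-X_k|\le\mathbf 1[k\in W]+Y_k,
$$

where $Y_k$ counts the devices $i$ with $y_i>0$ and $u_i\le5/4$ for which $i\in S_k$ or $(i,k)$ is saturated. The variable $Y_k$ is independent of $u_k$.

Saturated arcs have $r_{ik}\ge2/3$, so $\mathbb EY_k\le\frac54\cdot\frac32I_k\le2I_k$. The indicators in $Y_k$ are pairwise nonpositively correlated, so $\mathbb EY_k^2\le2I_k(1+2I)$. Finally,

$$
\sum_ky_kI_k=\sum_{i\in W}y_i\sum_kx_{ik}\le K'.\tag{9}
$$

Thus

$$
\operatorname{Var}X\le\sum_k5y_k\big(2\cdot\mathbf 1[k\in W]+4I_k(1+2I)\big)\le(30+40I)K'. \qquad ∎
$$

**Theorem 2:** For arbitrary capacities and any $K$, Algorithm 2 always returns a feasible grouping that is at least as heavy as the best pairing. Its expected weight is at least $(0.521-\varepsilon)N^*$. Its running time is $n^{O(\varepsilon^{-3})}$ times a polynomial in the input size.

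*Proof:* Feasibility, the comparison with pairings and the running time follow from the construction. Step 1 is exact if some optimal grouping has at most $2J$ groups. Otherwise $N^*\ge1$, $K>2J$, and $\delta K'\ge1$.

Consider the iteration in which $G$ consists of the relays of the $J$ heaviest groups of an optimal grouping, and $N^*/J\le\Lambda\le2N^*/J$. Every other optimal group weighs at most $N^*/J$. The optimal grouping thus yields a feasible solution in step 2(b) of value $N^*-b(G)$, where $b(G)=\sum_{j\in G}b_j$.

By (9), the devices selected in step 2(c) have total $y$-value at most $1/\delta$. That step therefore loses at most $\Lambda/\delta\le\varepsilon N^*/2$. It preserves (2) and increases no influence. Since copies have influence at most $1\le\delta K'$, all remaining influences are at most $\delta K'$.

Lemma 5 gives $\operatorname{Var}X\le70\delta K'^2$, and Lemma 3 gives $\mathbb EX\le K'$. Hence

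$$
\mathbb E(X-K')^+\le\tfrac12\mathbb E|X-\mathbb EX|\le\tfrac12\sqrt{70\delta}\,K'\le\varepsilon K'/2 .
$$

If step 2(e) discards a group, the $K'$ groups it keeps weigh at most $N^*$ in total. Each discarded group thus weighs at most $N^*/K'$, and the expected discarded weight is at most $\varepsilon N^*/2$. By Theorem 1, the expected recorded weight is at least

$$
b(G)+0.521\big(N^*-b(G)-\varepsilon N^*/2\big)-\varepsilon N^*/2\ \ge\ (0.521-\varepsilon)N^*. \qquad ∎
$$

The enumeration can be omitted when $g=\max_jg_j$ is small compared with $K$. All influences are at most $g$, so one run of Algorithm 1, followed by keeping the $K$ heaviest groups, has ratio $0.521-\sqrt{10(g+1)/K}$ by the same calculation.

It remains to bound the training loss.

**Assumption 1:**

1. $L$ is $\mu$-smooth and $\beta$-strongly convex, and $0<\eta\le1/\mu$.
2. Each round has one local epoch, and $N_t^*\ge1$.
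3. The sampled points are i.i.d. and independent of $w(0)$ and of the groupings.
4. For every $w$, $\mathbb E\nabla l(w,\xi)=\nabla L(w)$ and $\mathbb E\|\nabla l(w,\xi)-\nabla L(w)\|^2\le\Delta^2$.

**Theorem 3:** Let Assumption 1 hold and let $\zeta\in(0,1)$. There is a randomized algorithm, polynomial in the input size and $\log(1/\zeta)$, that computes feasible groupings for all $T$ rounds. With probability at least $1-\zeta$, these groupings satisfy

$$
\mathbb E L(w(T))-L(w^*)\le\frac\mu2\left((1-\eta\beta)^{2T}\,\mathbb E\|w(0)-w^*\|^2+\sum_{t=1}^T\frac{\eta^2\Delta^2(1-\eta\beta)^{2(T-t)}}{\max\{0.52N_t^*,\ N_t^{\rm pair}\}}\right),\tag{10}
$$

where the expectation is over $w(0)$ and the sampled points.

Suppose in addition that $L$ is quadratic and that the covariance of $\nabla l(w,\xi)$ does not depend on $w$. Then, on the same event, the expected excess loss itself is at most 1.93 times that of any fixed sequence of feasible groupings of positive weight with the same $w(0)$ and $\eta$.

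*Proof:* Take $\varepsilon=0.0005$ in Theorem 2. The output has weight at most $N_t^*$ and mean weight at least $0.5205N_t^*$. It therefore reaches $0.52N_t^*$ with probability at least $0.0005/0.48>0.001$. Keep the best of $\lceil1000\ln(T/\zeta)\rceil$ independent runs in each round. With probability at least $1-\zeta$,

$$
N_t\ge\max\{0.52N_t^*,N_t^{\rm pair}\}\qquad\text{for all }t .
$$

Fix such groupings. The map $w\mapsto w-\eta\nabla L(w)$ is the gradient of the convex, $(1-\eta\beta)$-smooth function $\frac12\|w\|^2-\eta L(w)$. It is thus $(1-\eta\beta)$-Lipschitz, and it fixes $w^*$. Given $w(t-1)$, the averaged gradient in (1) is unbiased and has variance at most $\Delta^2/N_t$. Hence

$$
\mathbb E\|w(t)-w^*\|^2\le(1-\eta\beta)^2\,\mathbb E\|w(t-1)-w^*\|^2+\eta^2\Delta^2/N_t .
$$

Unrolling this standard recursion and using $L(w)-L(w^*)\le\frac\mu2\|w-w^*\|^2$ proves (10).

In the quadratic case, let $Q$ be the Hessian and $\Sigma$ the gradient covariance. The recursion (1) is then linear with uncorrelated noise terms. For any fixed positive weights $N_t$, it gives

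$$
\mathbb EL(w(T))-L(w^*)=C_0+\sum_{t=1}^T\frac{C_t}{N_t},\qquad
C_t=\frac{\eta^2}2\operatorname{tr}\big(Q(\mathrm{Id}-\eta Q)^{2(T-t)}\Sigma\big)\ge0,
$$

where $C_0\ge0$ is the expected excess loss of noiseless gradient descent. None of these coefficients depends on the groupings. Every competing sequence has weights at most $N_t^*$, and $1/0.52<1.93$. ∎

Bound (10) is never larger than the bound of [1] with the same constants, and it can be much smaller. For example, take $K(g+1)$ devices of capacity $g$ that can all reach the server and each other, with $a_{ij}=b_j=a>0$. Then $N_t^{\rm pair}=2Ka$ and $N_t^*=K(g+1)a$. The noise term in (10) is smaller than the one for pairs by a factor of at least $0.26(g+1)$.

## VI. Conclusion and Future Work

We extended the near-optimality guarantee for energy-aware, D2D-assisted FL from pairs to single-relay groups of any size. The number of sampled points is approximated within 0.52, which exceeds the ratio 1/2 known for arbitrary capacities even without a bandwidth limit. For arbitrary link patterns, the best possible ratio lies between $0.521-\varepsilon$ and $1-1/e$, unless NP-hard problems have efficient randomized algorithms. It remains open to close this gap, to remove the costly enumeration from Algorithm 2, and to obtain a comparable loss guarantee for non-i.i.d. data.
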